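\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\herdisc}{herdisc}
\DeclareMathOperator{\detlb}{detlb}

\title{Vapnik--Chervonenkis' Theorem for Small Deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Vapnik--Chervonenkis' theorem shows that a random sample of size $n$ is likely to be $\varepsilon$-accurate on a whole family of events when $\varepsilon\sqrt n$ is large. When $\varepsilon\sqrt n$ is small, accurate samples are rare, and below a scale set by the discrepancy of the family they need not exist.

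We determine how rare they are. For every family of finite VC dimension and every distribution, the logarithm of the probability of being $\varepsilon$-accurate is asymptotic to its Gaussian counterpart, as soon as $n\varepsilon$ exceeds the combinatorial discrepancy by a power of $\log n$. For every family, this range is optimal up to logarithms. The same argument counts the low-discrepancy colorings of an arbitrary set system.
\end{abstract}

\section{Introduction}

Two theories describe how well $n$ points can represent a probability measure on a family of events. Vapnik--Chervonenkis' theorem \cite{VC} and its refinements show that a typical sample has error of order $n^{-1/2}$. Discrepancy theory (see for example \cite{MatBook}) shows that the best sample does much better, and identifies an accuracy that no sample attains. This paper concerns the range between the two.

Iosevich, Vagharshakyan and Wyman \cite{IVW} proposed to sharpen the VC estimate by a normal approximation, applied to one set at a time. They left aside the small-deviation regime, in which $\varepsilon\sqrt n$ is bounded. In that regime a union bound gives no information, and the probability of interest can be far smaller than any Berry--Esseen error. We show that the normal approximation, applied to the whole family at once, nevertheless remains valid almost until accurate samples cease to exist.

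Let $x_1,\dots,x_n$ be independent points with law $P$ in a measurable space $X$, and let $S$ be a family of measurable sets. We assume that $S$ is countable, or that the suprema below reduce to a countable subfamily. Following \cite{IVW}, put
$$
d_n(A)=\frac1n\sum_{i=1}^n\mathbf 1_{\{x_i\in A\}},\qquad
B_n(S)=\PP\Big(\sup_{A\in S}|d_n(A)-P(A)|>\varepsilon\Big).
$$
Let $G$ be the centered Gaussian process on $S$ with covariance $P(A\cap A')-P(A)P(A')$. Its small-ball function is
$$
\phi_S(r)=-\log\PP\Big(\sup_{A\in S}|G(A)|\le r\Big).
$$
The central limit theorem of \cite{Dudley} settles the case of constant $\varepsilon\sqrt n$.

\begin{theorem}[Dudley]\label{thm:dudley}
If $S$ has finite VC dimension and $\varepsilon\sqrt n=r>0$ is fixed, then $\log(1-B_n(S))\to-\phi_S(r)$ as $n\to\infty$.
\end{theorem}

In one dimension much more is known. The following theorem is from \cite{Mog74}; see \cite{Mog79} for empirical distribution functions.

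\begin{theorem}[Mogul'skii]\label{thm:mog}
Let $(s_k)$ be a random walk whose steps have mean $0$ and variance $1$. If $t\to\infty$ and $t=o(\sqrt n)$, then
$$
\log\PP\Big(\max_{k\le n}|s_k|\le t\Big)\sim-\frac{\pi^2n}{8t^2},
$$
exactly as for Brownian motion.
\end{theorem}

For a general family, the condition $t\to\infty$ has to be replaced by a comparison with the discrepancy function
$$
D_n(S)=\max\Big\{1,\ \max_{k\le n}\ \max_{y_1,\dots,y_k\in X}\ \min_{\epsilon\in\{\pm1\}^k}\ \sup_{A\in S}\Big|\sum_{i=1}^k\epsilon_i\mathbf 1_{\{y_i\in A\}}\Big|\Big\}.
$$
Our main result requires no regularity of $S$, of $P$, or of $\phi_S$.

\begin{theorem}\label{thm:main}
For every $d$ there is a constant $C_d$ with the following property. Let $S$ have VC dimension at most $d$, let $n\ge2$ and $0<\varepsilon\le1$, and suppose that
$$
\theta:=C_d(\log n)^{3/2}\Big(\frac{D_n(S)}{n\varepsilon}\Big)^{1/3}\le1 .
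$$
Then, for every $P$,
\begin{equation}\label{eq:main}
\big|\log(1-B_n(S))+\phi_S(\varepsilon\sqrt n)\big|\le\theta\big(1+\phi_S(\varepsilon\sqrt n)\big).
\end{equation}
\end{theorem}

\begin{remark}
Fix $S$ and $P$ such that $G$ is not identically zero, and let $\varepsilon\sqrt n$ be bounded. Then \eqref{eq:main} gives
$$
\log(1-B_n(S))\sim-\phi_S(\varepsilon\sqrt n)
\quad\text{whenever}\quad
\frac{n\varepsilon}{D_n(S)(\log n)^{9/2}}\to\infty .
$$
For boxes and for half-spaces, this covers probabilities as small as $\exp(-n/(\log n)^{O(1)})$.
\end{remark}

Apart from the logarithms, the range cannot be enlarged for any family.

\begin{theorem}\label{thm:converse}
Let $S$ have VC dimension at most $d$ and contain a set other than $\emptyset$ and $X$. For every $n\ge2$ there is a finitely supported $P$ such that $B_n(S)=1$ whenever
$$
n\varepsilon<c_d\,D_n(S)(\log n)^{-3/2}.
$$
For this $P$, the function $\phi_S$ is finite on $(0,\infty)$.
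\end{theorem}

Theorem \ref{thm:main} rests on a comparison principle for independent random vectors. Write $\|\cdot\|$ for the maximum norm on $\R^p$, and $Q=[-1,1]^p$.

\begin{theorem}\label{thm:finite}
Let $T\subset Q$ be finite, and let $D\ge1$ be such that every sequence of at most $n$ elements of $T$ has a signed sum of norm at most $D$. Let $x_1,\dots,x_n$ be independent $T$-valued random vectors, not necessarily identically distributed. Let $W=\sum_k(x_k-\E x_k)$, and let $Z$ be a centered Gaussian vector with the same covariance. Put $q=\max\{n,p,\#T,3\}$ and let $1/n\le\eta\le1/\log q$. Then, for every closed convex set $K=-K$,
$$
\PP(W\in K^+)\ge e^{-\eta}\,\PP(Z\in K)^{1+\eta},\qquad
\PP(Z\in K^+)\ge e^{-\eta}\,\PP(W\in K)^{1+\eta},
$$
where $K^+=(1+\eta)K+CD\eta^{-2}(\log q)^{3/2}Q$ and $C$ is an absolute constant.
\end{theorem}

The important feature is that the enlargement does not depend on how small the probabilities are. To prove this, we read $-\log\PP(W\in K)$ as the cost of steering a sum into $K$, and transfer steering strategies between the two models. No coupling of $W$ and $Z$ is used. A separate inequality for Gaussian measures of polytopes, Lemma \ref{lem:dilation}, then removes the enlargement.

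\section{Preliminaries}

The letters $C,c$ denote positive absolute constants, and $C_d,c_d$ constants depending only on $d$. Their values may change from line to line. Euclidean norms are written $|\cdot|$.

\subsection{Growth function and discrepancy}

The growth function $m_n(S)$ is the largest number of traces of $S$ on $n$ points, and the VC dimension is the largest $d$ with $m_d(S)=2^d$. We use three standard facts about a family of VC dimension at most $d$ (see \cite[Chapter 5]{MatBook} and \cite{Haussler}). First, $m_n(S)\le(n+1)^d$. Second, any $p$ sets of $S$ cut $X$ into at most $(p+1)^{2^{d+1}}$ cells. Third, for $0<u\le1$, the family has a $u$-net of size at most $C_du^{-d}$ in the pseudometric $P(A\triangle A')$.

\begin{lemma}\label{lem:osc}
Each of the following holds with probability at least $1-1/n$, simultaneously for all $A,A'\in S$ with $P(A\triangle A')\le1/n$:
\begin{enumerate}
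\item[(a)] $\sqrt n\,|G(A)-G(A')|\le C_d\log n$;
\item[(b)] among $4n$ independent points with law $P$, at most $C_d\log n$ lie in $A\triangle A'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the bound on nets, Dudley's entropy integral and Gaussian concentration. For (b), use the relative deviation inequality \cite[Theorem 5.1]{BBL}:
$$
\PP\Big(\exists A\in S':\ d_N(A)-P(A)>u\sqrt{d_N(A)}\Big)\le4m_{2N}(S')e^{-Nu^2/4}.
$$
Apply it to the family $S'$ of symmetric differences, with $N=4n$ and $Nu^2=C_d\log n$.
\end{proof}

\begin{definition}
Let $F$ be a real $p\times n$ matrix. Then $\herdisc F$ is the least number $D$ such that every subset of the columns has a signed sum of maximum norm at most $D$. The number $\detlb F$ is the maximum of $|\det F_0|^{1/k}$ over all $k$ and all $k\times k$ submatrices $F_0$. The norm $\gamma_2(F)$ is the least $\Gamma$ such that $F=LR$, where the rows of $L$ have length at most $\Gamma$ and the columns of $R$ have length at most $1$.
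\end{definition}

The first inequality below is due to Lov\'asz, Spencer and Vesztergombi \cite{LSV}. For the other two, see Matou\v sek, Nikolov and Talwar \cite{MNT}.

\begin{theorem}\label{thm:mnt}
For every real $p\times n$ matrix $F$,
\begin{gather*}
\detlb F\le2\herdisc F,\qquad \gamma_2(F)\le C\log(2n)\detlb F,\\
\herdisc F\le C\sqrt{\log(2p)}\,\gamma_2(F).
\end{gather*}
\end{theorem}

\subsection{Gaussian and entropy tools}

Let $Z$ be a centered Gaussian vector, and let $K,K'$ be symmetric convex sets. By Pr\'ekopa's theorem, the even function $y\mapsto\PP(Z+y\in K)$ is log-concave. It is therefore maximal at $0$, which is Anderson's inequality. The Gaussian correlation inequality \cite{Royen} states that
\begin{equation}\label{eq:gci}
\PP(Z\in K\cap K')\ge\PP(Z\in K)\,\PP(Z\in K').
\end{equation}

Write $H(\nu\,|\,\mu)$ for relative entropy. Besides the chain rule, we need Gibbs' inequality
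\begin{equation}\label{eq:gibbs}
-\log\E_\mu e^{-f}\le H(\nu\,|\,\mu)+\E_\nu f
\end{equation}
and the following consequence of data processing: if $\nu(\mathcal E)\ge1-\tau>0$, then
\begin{equation}\label{eq:event}
-\log\mu(\mathcal E)\le\frac{H(\nu\,|\,\mu)+2\sqrt\tau}{1-\tau}.
\end{equation}
If $\nu=(1+u)\mu$, then $H(\nu\,|\,\mu)=\int h(u)\,d\mu$, where $h(u)=(1+u)\log(1+u)-u$. Note that $h(0)=h'(0)=0$ and $h''(u)=1/(1+u)$.

\section{Proof of Theorem \ref{thm:finite}}

We may enlarge $q$ and divide $\eta$ by a constant. It therefore suffices to prove the theorem with $C\eta$ in place of $\eta$ in the conclusion, assuming that $q$ is large and $q^{-2}\le\eta\le1/\log q$. We may also assume $D\le n$. Put
$$
\Lambda=\log q,\qquad\delta=D\Lambda^{3/2}\eta^{-2},\qquad a=1+10\eta\le2,\qquad M=q^{10}.
$$
Let $P_k$ be the law of $x_k$. Call an event \emph{likely} if it has probability at least $1-Cq^{-100}$. Distances in $\R^p$ are taken in the maximum norm.

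\subsection{Two consequences of small discrepancy}

\begin{lemma}\label{lem:cover}
Let $B=\conv T-\conv T$. For integers $1\le k\le n$, the set $kB$ is covered by $q^{3k}$ translates of $CD\sqrt\Lambda\,Q$. For $k=1$, one translate suffices.
\end{lemma}

\begin{proof}
Given at most $2^jn$ elements of $T$, split them into $2^j$ blocks of size at most $n$. Choose signs in each block giving norm at most $D$, and multiply the blocks by independent random signs. This shows that some signed sum has norm at most $D\sqrt{2^{j+1}\log(2p)}$.

Suppose that $y$ is $2^{-j}$ times a sum of at most $k2^j$ elements of $T$, with $j\ge1$. Sign the elements as above, keep the smaller sign class, and double its weight. This replaces $j$ by $j-1$ and moves $y$ by at most $CD\sqrt\Lambda\,2^{-j/2}$. Every point of $k\conv T$ is a limit of such points $y$. Hence it lies within $CD\sqrt\Lambda$ of a sum of at most $k$ elements of $T$. There are at most $(q+1)^{2k}$ differences of two such sums. Finally, $B\subset2Q$.
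\end{proof}

The next lemma splits each summand into a part that factors through a Euclidean ball and a part of small variance.

\begin{lemma}\label{lem:split}
There are $1\le\Gamma\le CD\Lambda$, a $p\times s$ matrix $L$ with rows of length at most $\Gamma$, and $P_k$-centered functions $R_k,Y_k$ such that, on the support of $P_k$,
$$
x-\E x_k=LR_k(x)+Y_k(x),\qquad|R_k(x)|\le1,
$$
and such that $\sum_k\int Y_{kj}^2\,dP_k\le\Gamma^2$ for each coordinate $j$.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:mnt}, every matrix with $n$ columns from $T$ has $\gamma_2$-norm at most $\Gamma_0=CD\Lambda$. Let $\bar P=\frac1n\sum P_k$, and regard $\R^p$-valued functions on its support as matrices. Let $y$ be such a function, and let $z_1,\dots,z_n$ be independent with law $\bar P$. Grothendieck's inequality, whose constant is less than $2$, gives
$$
\int\langle x,y(x)\rangle\,d\bar P=\frac1n\,\E\sum_i\langle z_i,y(z_i)\rangle
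\le\frac{2\Gamma_0}{n}\,\E\max_{u\in\{\pm1\}^p}\sum_i|\langle u,y(z_i)\rangle| .
$$
By symmetrization and contraction, with independent random signs $\epsilon_i$, the last expectation is at most
$$
n\max_u\int|\langle u,y\rangle|\,d\bar P+2\,\E\Big\|\sum_i\epsilon_iy(z_i)\Big\|_1 .
$$
Therefore
$$
\int\langle x,y(x)\rangle\,d\bar P\le2\Gamma_0\max_u\int|\langle u,y\rangle|\,d\bar P+\frac{4\Gamma_0}{\sqrt n}\sum_j\|y_j\|_{L^2(\bar P)} .
$$
Sign matrices of rank one have $\gamma_2$-norm $1$. So the right side is at most the support function, evaluated at $y$, of the compact convex set
$$
\Big\{f+f':\ \gamma_2(f)\le2\Gamma_0,\ \ \max_j\|f'_j\|_{L^2(\bar P)}\le4\Gamma_0/\sqrt n\Big\}.
$$
By separation, the identity function belongs to this set. Write it as $f+f'$, where $f=L_0r$, $|r|\le1$, and the rows of $L_0$ have length at most $2\Gamma_0$. Take $L=2L_0$, $R_k=\frac12(r-\int r\,dP_k)$, $Y_k=f'-\int f'\,dP_k$ and $\Gamma=4\Gamma_0$.
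\end{proof}

Let $\mathcal H_k$ be the Euclidean space of centered functions in $L^2(P_k)$, and let
$$
V_k=\{v\in\mathcal H_k:\ \max_x|v(x)|\le2\eta\}.
$$
For $v\in\mathcal H_k$ put
$$
b_k(v)=\int v(x)\,x\,dP_k,\qquad\rho_k(v)=\int vR_k\,dP_k,\qquad e_k(v)=\int vY_k\,dP_k .
$$
Then $b_k=L\rho_k+e_k$, and $\rho_k\rho_k^*=\Cov R_k$ has trace at most $1$. We realize $Z=\sum_kb_k(w_k)$, where the $w_k$ are independent standard Gaussian vectors in $\mathcal H_k$. A function $v\in V_k$ can be used to steer either model. Tilting $P_k$ to $(1+v)P_k$ and shifting $w_k$ by $v$ produce the same drift $b_k(v)$, at an entropy cost close to $\frac12|v|^2$.

Let $\kappa=C_1\sqrt\Lambda$ with $C_1$ a large constant, and let $\sigma=20\kappa^2/\eta$. Put $g=\sigma L\gamma$, where $\gamma$ is an independent standard Gaussian vector in $\R^s$. Say that an adapted sequence $w_k'\in\mathcal H_k$ is \emph{subgaussian} if
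$$
\E\big[e^{\langle u,w_k'\rangle}\,\big|\,\text{past}\big]\le e^{|u|^2/2}\qquad(u\in\mathcal H_k).
$$
For such a sequence,
\begin{equation}\label{eq:moment}
\E e^{|\rho_k(w_k')|^2/4}=\E e^{\langle\rho_k^*\gamma,w_k'\rangle/\sqrt2}\le\E e^{|\rho_k^*\gamma|^2/4}\le\sqrt2 .
\end{equation}
Each of the vectors
\begin{equation}\label{eq:small}
g,\qquad\sum_ke_k(w_k'),\qquad\sum_k\big(Y_k(x_k')-e_k(v_k)\big)
\end{equation}
is likely to have norm at most $C\delta$. Here $(w_k')$ is subgaussian, and $x_k'$ has conditional law $(1+v_k)P_k$ for some predictable $v_k\in V_k$. Indeed, Gaussian tail bounds give $C\sigma\Gamma\sqrt\Lambda$ for the first two vectors, and this is at most $C\delta$ because $\eta\le1/\Lambda$. Each coordinate of the third is a martingale with increments at most $6\Gamma$ and predictable variance at most $2\Gamma^2$. Freedman's inequality \cite{Freedman} gives the bound $C\Gamma\Lambda$.

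\subsection{Transferring a strategy}

Let $\Psi\ge0$ be a convex $M$-Lipschitz function on $\R^p$, and let $\xi_1,\dots,\xi_n$ be centered random vectors in $\R^s$. Define $U_n=\Psi$ and
\begin{equation}\label{eq:bellman}
U_{k-1}(z)=\min_{v\in V_k}\Big\{\tfrac12|v|^2+\E\,U_k\big(z+b_k(v)+L\xi_k\big)\Big\}.
\end{equation}
By induction, each $U_k$ is convex and $M$-Lipschitz. The minimizer $v_k^*(z)$ is unique and continuous in $z$. The next lemma bounds the optimal cost by the cost of any strategy that works against slightly larger noise, whatever the shape of that noise.

\begin{lemma}\label{lem:transfer}
On some filtered probability space, let $v_k\in V_k$ be predictable. Let $\zeta_k\in\R^s$ be martingale differences whose conditional covariances dominate $(1+\eta)\Cov\xi_k$. Suppose that $\E e^{|\xi_k|^2/25}\le2$ and $\E e^{|\zeta_k|^2/25}\le2$. Then, with $g$ independent of these processes,
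$$
U_0(0)\le\E\Big[\sum_k\tfrac12|v_k|^2+\Psi\Big(g+\sum_k\big(b_k(v_k)+L\zeta_k\big)\Big)\Big]+q^{-10}.
$$
\end{lemma}

\begin{proof}
Put $\bar U_k(z)=\E\,U_k(z+g)$. Using the same $v$ in \eqref{eq:bellman} at every point $z+g$ gives
\begin{equation}\label{eq:sub}
\bar U_{k-1}(z)\le\tfrac12|v|^2+\E\,\bar U_k\big(z+b_k(v)+L\xi_k\big)\qquad(v\in V_k).
\end{equation}
Fix $z_0$, let $\psi(y)=\bar U_k(z_0+Ly)$, and let $J=\nabla^2\psi(0)\succeq0$. For a unit vector $\omega$, the function $f(t)=\psi(t\omega)$ is the convolution of a convex $M\Gamma$-Lipschitz function with the $N(0,\sigma^2)$ density $\varphi_\sigma$. Hence
$$
f''(t)=\int\varphi_\sigma(t-u)\,d\lambda(u)
$$
for a nonnegative measure $\lambda$ of mass at most $2M\Gamma$. In particular $0\le f''\le2M\Gamma$.

Let $|t|\le\kappa$. If $|u|\le\sigma\kappa$, the logarithm of $\varphi_\sigma(t-u)/\varphi_\sigma(u)$ is at most $2\kappa^2/\sigma=\eta/10$ in absolute value. If $|u|>\sigma\kappa$, both densities are at most $e^{-\kappa^2/8}$. Thus
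$$
|f''(t)-f''(0)|\le\tfrac\eta3f''(0)+2M\Gamma e^{-\kappa^2/8}.
$$
Taylor's formula now gives, for every $y\in\R^s$,
$$
\big|\psi(y)-\psi(0)-\langle\nabla\psi(0),y\rangle-\tfrac12\langle Jy,y\rangle\big|\le\tfrac\eta6\langle Jy,y\rangle+\tau(y),
$$
where $\tau(y)=M\Gamma|y|^2(e^{-\kappa^2/8}+\mathbf 1_{\{|y|>\kappa\}})$ does not depend on $z_0$. Since $J\succeq0$ and $1+\eta/3\le(1-\eta/3)(1+\eta)$, we obtain
$$
\E\psi(\xi_k)\le\E[\psi(\zeta_k)+\tau(\zeta_k)\,|\,\text{past}]+\E\tau(\xi_k).
$$
If $C_1$ is large, then $\E\tau(\xi_k)$ and $\E\tau(\zeta_k)$ are at most $q^{-20}$.

Let $z_k=\sum_{i\le k}(b_i(v_i)+L\zeta_i)$. Apply \eqref{eq:sub} at $z_{k-1}$ with $v=v_k$, and the last inequality with $z_{k-1}+b_k(v_k)$ as base point. This yields
$$
\E\,\bar U_{k-1}(z_{k-1})\le\tfrac12\E|v_k|^2+\E\,\bar U_k(z_k)+2q^{-20}.
$$
Sum over $k$, and note that $U_0(0)\le\bar U_0(0)$ by convexity.
\end{proof}

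In both applications $\Psi(z)\le M\|z\|$, and $\Psi$ is evaluated at random vectors whose norms have second moment at most $q^{20}$. By Cauchy--Schwarz, the complement of a likely event then contributes at most $q^{-20}$ to $\E\Psi$.

\subsection{From the Gaussian vector to the sample}

\begin{proposition}\label{prop:lower}
Let $\ell=-\log\PP(Z\in K)$. There is a law $\nu$ for $(x_1,\dots,x_n)$ such that
\begin{enumerate}
\item[(i)] given the past, $x_k$ has density at most $2$ with respect to $P_k$;
\item[(ii)] $H(\nu\,|\,P_1\otimes\dots\otimes P_n)\le(1+C\eta)\ell+C\eta$;
\item[(iii)] $\nu(W\in aK+C\delta Q)\ge1-q^{-5}$.
\end{enumerate}
\end{proposition}

Together with \eqref{eq:event}, this gives the first inequality of Theorem \ref{thm:finite}.

\begin{proof}
By \eqref{eq:gci},
\begin{equation}\label{eq:apriori}
\PP(Z\in Q)\ge(c/\sqrt n)^p\ge e^{-q^2}.
\end{equation}
Replacing $K$ by $K+Q$, we may assume $\ell\le q^2$.

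\emph{Step 1: the conditioned Gaussian sum has a uniformly small drift.}
Let $K_1=K+C\delta Q$ and $y_k=\sum_{i\le k}\rho_i(w_i)$, and define
$$
F_k(y)=\PP\big(L(y+y_n-y_k+\sigma\gamma)\in K_1\big),\qquad y\in\R^s .
$$
Since $Ly_n=Z-\sum e_k(w_k)$, the bounds for \eqref{eq:small} and inequality \eqref{eq:gci} give $-\log F_0(0)\le\ell+q^{-20}$. Each $F_k$ is positive, smooth, even and log-concave. Moreover, $F_k(y)e^{|y|^2/2\sigma^2}$ is a Laplace transform, so it is log-convex. Thus
\begin{equation}\label{eq:hess}
-\sigma^{-2}I\preceq\nabla^2\log F_k\preceq0 .
\end{equation}

Let $\mu$ be the law of $(w_1,\dots,w_n,\gamma)$ conditioned on $L(y_n+\sigma\gamma)\in K_1$. Under $\mu$, the vector $(w_1,\dots,w_k)$ has density $F_k(y_k)/F_0(0)$ with respect to the standard Gaussian law. A Gaussian change of variables gives
$$
\E_\mu\big[e^{\langle u,w_k\rangle}\,\big|\,w_1,\dots,w_{k-1}\big]
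=e^{|u|^2/2}\,\frac{F_{k-1}(y_{k-1}+\rho_k(u))}{F_{k-1}(y_{k-1})}.
$$
Hence the conditional mean of $w_k$ is the function
$$
v_k(x)=\langle\nabla\log F_{k-1}(y_{k-1}),R_k(x)\rangle .
$$
By \eqref{eq:hess}, the sequence $w_k-v_k$ is subgaussian, and its conditional covariance dominates $(1-\sigma^{-2})I$. A law with mean $v$ has entropy at least $\frac12|v|^2$ relative to the standard Gaussian law. So the chain rule gives
\begin{equation}\label{eq:cost}
\E_\mu\sum_k\tfrac12|v_k|^2\le-\log F_0(0)\le\ell+q^{-20}.
\end{equation}

For any fixed $y$, inequality \eqref{eq:hess} and Anderson's inequality give
$$
\E_\mu\exp\Big(\langle\nabla\log F_k(y_k),y\rangle-\frac{|y|^2}{2\sigma^2}\Big)
\le\E_\mu\frac{F_k(y_k+y)}{F_k(y_k)}=\frac{F_0(y)}{F_0(0)}\le1 .
$$
It follows that $\mu(|v_k(x)|>\eta)\le2e^{-\eta^2\sigma^2/2}$ for every $k$ and $x$, regardless of the size of $\ell$. It is therefore likely under $\mu$ that $av_k\in V_k$ for all $k$.

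\emph{Step 2: transfer.}
Put $a_0=(1+4\eta)/(1-2\eta)$. Apply Lemma \ref{lem:transfer} under $\mu$ with
$$
\xi_k=a_0R_k(x_k)\quad(x_k\sim P_k),\qquad\zeta_k=a\rho_k(w_k-v_k).
$$
As the $k$th control take $av_k$ if this lies in $V_k$, and $0$ otherwise. The covariance condition holds because $a^2(1-\sigma^{-2})\ge(1+\eta)a_0^2$ for small $\eta$. The moment condition follows from \eqref{eq:moment}. When all $av_k$ lie in $V_k$, the controlled sum equals
$$
a\Big(Ly_n+\sum_ke_k(w_k)-\sum_ke_k(w_k-v_k)\Big).
$$
Here $Ly_n\in K_1-\sigma L\gamma$. By \eqref{eq:gci}, the bounds $C\delta$ for $\sigma L\gamma$ and $\sum e_k(w_k)$ remain likely under $\mu$. The last sum is covered by \eqref{eq:small}. So the controlled sum, plus an independent copy of $g$, is likely to lie in $K_2=aK+C\delta Q$. With $\Psi=M\dist(\cdot,K_2)$, the lemma and \eqref{eq:cost} give
\begin{equation}\label{eq:value}
U_0(0)\le a^2\ell+q^{-5}.
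\end{equation}

\emph{Step 3: steering the sample.}
We claim that, for $v\in V_k$ and convex $\psi:\R^s\to\R$,
\begin{equation}\label{eq:cx}
\int\psi\big(R_k-\rho_k(v)\big)(1+v)\,dP_k\le\int\psi(a_0R_k)\,dP_k .
\end{equation}
Both random vectors are centered, so we may assume $\psi\ge0=\psi(0)$. Then $t\psi(y)\le\psi(ty)$ for $t\ge1$. Put $\beta=2\eta$ and $I_0=\int\psi(R_k/(1-\beta))\,dP_k$. The function $1-v/\beta$ is a probability density bounded by $2$, and $-\rho_k(v)=\beta\int(1-v/\beta)R_k\,dP_k$. By convexity,
$$
\psi\big(R_k-\rho_k(v)\big)\le(1-\beta)\,\psi\big(R_k/(1-\beta)\big)+2\beta I_0 .
$$
The left side of \eqref{eq:cx} is thus at most $(1+2\beta)I_0$, which is at most the right side.

Define $\nu$ recursively from $z_0=0$. Given $z_{k-1}$, put $\hat v_k=v_k^*(z_{k-1})$, draw $x_k$ from $(1+\hat v_k)P_k$, and set
$$
z_k=z_{k-1}+b_k(\hat v_k)+L\big(R_k(x_k)-\rho_k(\hat v_k)\big).
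$$
Property (i) is clear. By \eqref{eq:bellman} and \eqref{eq:cx},
$$
\E_\nu\Big[\sum_k\tfrac12|\hat v_k|^2+\Psi(z_n)\Big]\le U_0(0).
$$
Since $h(u)\le u^2/(2-4\eta)$ for $|u|\le2\eta$, property (ii) follows from \eqref{eq:value}. By Markov's inequality, $\dist(z_n,K_2)\le1$ outside an event of probability $5q^2/M$. Finally, $W-z_n=\sum_k(Y_k(x_k)-e_k(\hat v_k))$ is covered by \eqref{eq:small}. This proves (iii).
\end{proof}

\subsection{From the sample to the Gaussian vector}

Now let $\ell=-\log\PP(W\in K)$. By \eqref{eq:apriori}, we may assume $\ell\le q^2$. Condition the sample on $W\in K$. Given the past, $x_k$ then has a law $(1+u_k)P_k$, and the chain rule gives
$$
\E\sum_k\int h(u_k)\,dP_k=\ell .
$$
The functions $u_k$ need not be small, so we truncate them. Let $v_k$ be $u_k\mathbf 1_{\{|u_k|\le\eta/2\}}$ minus its $P_k$-mean. We have $u^2/2\le(1+\eta)h(u)$ for $|u|\le\eta/2$, and $|u|\le6h(u)/\eta$ for $|u|>\eta/2$. Hence $\max|v_k|\le\eta$ and
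$$
\tfrac12|v_k|^2\le(1+\eta)\int h(u_k)\,dP_k,\qquad
\tfrac12\int|u_k-v_k|\,dP_k\le\frac6\eta\int h(u_k)\,dP_k .
$$
At each step, couple $x_k$ optimally with a point $x_k'$ of conditional law $(1+v_k)P_k$. The number $N$ of indices with $x_k\ne x_k'$ satisfies $\E N\le6\ell/\eta$, and
$$
W':=\sum_k\Big(x_k'-\int x\,dP_k\Big)\in K+NB .
$$
We charge for these replacements in the terminal cost. For $t\ge0$ let
$$
\Psi_t(z)=\min_{0\le m\le2n}\big\{\eta^2m+M\dist(z,\,aK+tQ+mB)\big\},
$$
where $m$ is real. This function is convex and $M$-Lipschitz.

Apply Lemma \ref{lem:transfer} with $\Psi=\Psi_t$, controls $av_k$, and
$$
\xi_k=\rho_k(w_k),\qquad\zeta_k=a\big(R_k(x_k')-\rho_k(v_k)\big).
$$
Here $|\zeta_k|\le4$. Since $1+v_k\ge1-\eta$, the conditional covariance of $\zeta_k$ dominates $a^2(1-\eta)\Cov R_k$, which suffices. The controlled sum is
$$
aW'-a\sum_k\big(Y_k(x_k')-e_k(v_k)\big).
$$
For $t=C\delta$, the bounds for \eqref{eq:small} show that the terminal cost is likely to be at most $2\eta^2N$. Therefore
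$$
U_0(0)\le(1+C\eta)\ell+q^{-5}.
$$

Run the optimal strategy against Gaussian noise: $z_0=0$, $\hat v_k=v_k^*(z_{k-1})$, and $z_k=z_{k-1}+b_k(\hat v_k)+L\rho_k(w_k)$. The law of $(w_k+\hat v_k)_{k\le n}$ has entropy $\E\sum\frac12|\hat v_k|^2$ relative to the standard Gaussian law. Also,
$$
\sum_kb_k(w_k+\hat v_k)=z_n+\sum_ke_k(w_k),
$$
and the last sum is covered by \eqref{eq:small}. With $t'=t+C\delta$, Gibbs' inequality \eqref{eq:gibbs} gives
\begin{equation}\label{eq:soft}
-\log\E e^{-\Psi_{t'}(Z)}\le(1+C\eta)\ell+2q^{-5}.
\end{equation}

It remains to remove the summand $mB$. Put $\lambda=20\Lambda/\eta^2$. Given $z$, choose $1\le k\le n$ such that a minimizing $m$ in $\Psi_{t'}(z)$ lies in $[(k-1)\lambda,k\lambda]$. Then either $\Psi_{t'}(z)\ge M$, or
$$
e^{-\Psi_{t'}(z)}\le q^{-20(k-1)}\quad\text{and}\quad z\in aK+(t'+1)Q+k\lambda B .
$$
By Lemma \ref{lem:cover}, the last set is covered by $q^{3k}$ translates of $K_3=aK+C\delta Q$, and by one translate if $k=1$. By Anderson's inequality, no translate has larger Gaussian measure than $K_3$. Thus
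$$
\E e^{-\Psi_{t'}(Z)}\le e^{-M}+\Big(1+\sum_{k\ge2}q^{3k-20(k-1)}\Big)\PP(Z\in K_3).
$$
Since $\ell\le q^2$ and $M=q^{10}$, comparison with \eqref{eq:soft} gives
$$
-\log\PP(Z\in K_3)\le(1+C\eta)\ell+C\eta .
$$
This completes the proof of Theorem \ref{thm:finite}.

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:converse}}

\subsection{Dilations of polytopes of small measure}

\begin{lemma}\label{lem:dilation}
Let $Z$ be a centered Gaussian vector, and let $K$ be an intersection of $p$ slabs $\{y:|\langle a_j,y\rangle|\le1\}$. Put $\phi(r)=-\log\PP(Z\in rK)$. Then, for $r>0$ and $\lambda\ge1$,
$$
1+\phi(r)\le\lambda^{100\log(4p)}\big(1+\phi(\lambda r)\big).
$$
\end{lemma}

\begin{proof}
We may assume that $Z$ is standard in $\R^N$ and that the $a_j$ span $\R^N$. Let $\mu$ be the law of $Z$ conditioned on $K$, and let $\ell=\phi(1)$. Differentiation gives $-\phi'(1)=N-\E_\mu|y|^2$. By scaling and integration, it suffices to prove
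\begin{equation}\label{eq:trace}
N-\E_\mu|y|^2\le100\log(4p)\,(1+\ell).
\end{equation}

Let $\alpha=1/(20\log(4p))$. Let $\Pi$ be the nearest-point projection onto $(1-\alpha)K$, and put $u(y)=y-\Pi y$. The map $u$ is continuous and piecewise affine. For almost every $y$, its derivative is the orthogonal projection $\pi_y$ onto the normal space of the face whose relative interior contains $\Pi y$. This space contains $u(y)$ and has a basis among the $a_j$. Denote its dimension by $k(y)$.

For $y\in K$, both $0$ and $(1-\alpha)y$ lie in $(1-\alpha)K$. The defining inequality of the projection therefore gives $|u|^2\le\alpha\langle u,y\rangle$. Since $\langle u,y\rangle\le|u|\,|\pi_yy|$, we obtain
\begin{equation}\label{eq:proj}
|u|\le\alpha|\pi_yy|,\qquad0\le\langle u,y\rangle\le\alpha|\pi_yy|^2\qquad(y\in K).
\end{equation}
The field $\alpha y-u(y)=\Pi y-(1-\alpha)y$ has nonpositive outer normal component on each facet of $K$. The divergence theorem with Gaussian weight gives
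\begin{equation}\label{eq:div}
\alpha\big(N-\E_\mu|y|^2\big)\le\E_\mu\big[k-\langle u,y\rangle\big]\le\E_\mu k .
\end{equation}

To bound $\E_\mu k$, we apply Jensen's inequality twice, in the form $\E_\mu f\le\ell+\log\E e^{f(Z)}$. First, the map $y\mapsto y+u(y)$ is injective, because $\Pi(y+u(y))=\Pi y$. Its Jacobian is $2^{k(y)}$, so a change of variables gives
$$
\E\exp\big(k(Z)\log2-\langle u(Z),Z\rangle-\tfrac12|u(Z)|^2\big)\le1 .
$$
By \eqref{eq:proj}, it follows that
$$
(\log2)\,\E_\mu k\le\ell+2\alpha\,\E_\mu|\pi_yy|^2 .
$$
Second, at most $p^j$ projections of rank $j$ occur, and each satisfies $\E e^{|\pi Z|^2/4}=2^{j/2}$. Hence
$$
\E\exp\big(\tfrac14|\pi_ZZ|^2-k(Z)\log(4p)\big)\le\sum_{j\ge0}(\sqrt2/4)^j\le2,
$$
and so
$$
\E_\mu|\pi_yy|^2\le4(1+\ell)+4\log(4p)\,\E_\mu k .
$$
Together these give $(\log2-\frac25)\E_\mu k\le(1+8\alpha)(1+\ell)$, whence $\E_\mu k\le5(1+\ell)$. Now \eqref{eq:div} implies \eqref{eq:trace}.
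\end{proof}

\begin{corollary}\label{cor:box}
In the setting of Theorem \ref{thm:finite}, let $K=\prod_j[-t_j,t_j]$, where $t_j\ge t$ for all $j$ and $0<t\le n$. If $\theta:=C(\log q)^{3/2}(D/t)^{1/3}\le1$, then
$$
\big|\log\PP(W\in K)-\log\PP(Z\in K)\big|\le\theta\big(1-\log\PP(Z\in K)\big).
$$
\end{corollary}

\begin{proof}
Take $\eta=\Lambda^{1/2}(D/t)^{1/3}$. Then $\delta=\eta t$, $\eta\ge n^{-1/3}$, and $\eta\Lambda$ is small. In particular $\delta Q\subset\eta K$. Theorem \ref{thm:finite}, applied to $K$ and to $(1-C\eta)K$, gives
$$
\frac{\phi(1+C\eta)-\eta}{1+\eta}\le-\log\PP(W\in K)\le(1+\eta)\phi(1-C\eta)+\eta .
$$
By Lemma \ref{lem:dilation}, both bounds are within $C\eta\Lambda(1+\phi(1))$ of $\phi(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $A_1,\dots,A_p$ be a $1/n$-net of $S$ with $p\le C_dn^d$, and let $T$ be the set of incidence vectors $(\mathbf 1_{\{x\in A_j\}})_{j\le p}$. We are in the setting of Theorem \ref{thm:finite}, with
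$$
D=D_n(S),\qquad\log n\le\Lambda\le C_d\log n,\qquad Z_j=\sqrt n\,G(A_j).
$$
Put $t=n\varepsilon$ and $\eta=\Lambda^{1/2}(D/t)^{1/3}\ge n^{-1/3}$. If the constant in the theorem is large enough, then $n$ is large and $\eta\Lambda$ is small in terms of $d$. Also $\eta t=\delta\ge\log n$. Let $\phi_0(u)=-\log\PP(\|Z\|\le u)$ and $t'=(1-C_d\eta)t$, with a sufficiently large constant. By Lemma \ref{lem:dilation},
\begin{equation}\label{eq:reg}
\phi_0(t')\le\phi_0(t)+C_d\eta\Lambda\big(1+\phi_0(t)\big).
\end{equation}
By Lemma \ref{lem:osc}(a) and \eqref{eq:gci},
\begin{equation}\label{eq:gnet}
\phi_0(t)\le\phi_S(\varepsilon\sqrt n)\le\phi_0(t')+2/n .
\end{equation}
Since $1-B_n(S)\le\PP(\|W\|\le t)$, Corollary \ref{cor:box} gives
\begin{equation}\label{eq:one}
-\log(1-B_n(S))\ge\phi_0(t)-C\eta\Lambda\big(1+\phi_0(t)\big).
\end{equation}

For the opposite bound, take the law $\nu$ of Proposition \ref{prop:lower} for $K=t'Q$. Lift it to $X^n$ by using the same conditional densities with respect to $P$; this does not change its relative entropy. By property (i), it can be generated by rejection sampling from independent points with law $P$, each trial succeeding with probability $1/2$. More than $4n$ trials are needed with probability at most $e^{-n/2}$. By Lemma \ref{lem:osc}(b) and property (iii), with $\nu$-probability at least $1-3/n$,
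$$
n\sup_{A\in S}|d_n(A)-P(A)|\le\|W\|+C_d\log n\le at'+C_d\delta\le t .
$$
Property (ii) and \eqref{eq:event} therefore give
\begin{equation}\label{eq:two}
-\log(1-B_n(S))\le(1+C\eta)\phi_0(t')+C\eta .
\end{equation}
Inequalities \eqref{eq:reg}--\eqref{eq:two} imply \eqref{eq:main}.

\subsection{Proof of Theorem \ref{thm:converse}}

We use the volume argument of \cite{LSV}. A two-point law with $nP(A)=1/2$ for some $A\in S$ forces $n|d_n(A)-P(A)|\ge1/2$. So we may assume that $D_n(S)(\log n)^{-3/2}$ is large in terms of $d$.

By Theorem \ref{thm:mnt} and the bound on $m_n(S)$, there are $k\le n$ points and $k$ sets of $S$ whose incidence matrix $F$ satisfies
$$
\Delta:=|\det F|^{1/k}\ge c_dD_n(S)(\log n)^{-3/2}\ge6 .
$$
Cubes of side $2\Delta/3$ centered on the lattice $F\mathbb Z^k$ have too little volume to cover $\R^k$. Hence some $w\in[0,1)^k$ satisfies $\|F(z-w)\|\ge\Delta/3$ for all $z\in\mathbb Z^k$. Increase $w_1$ until $\sum w_i=n$. Modulo $\mathbb Z^k$, this changes one coordinate by less than $1$, so the bound persists with $\Delta/3-1\ge\Delta/6$. Let $P$ give mass $w_i/n$ to the $i$th point. The multiplicities of any sample form an integer vector, so $n\sup_A|d_n(A)-P(A)|\ge\Delta/6$. Finally, $G$ is finite-dimensional, so $\phi_S$ is finite.

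\section{Comparison with classical bounds}

Estimates of the form $B_n(S)\le C\,m_{2n}(S)e^{-cn\varepsilon^2}$ are vacuous when $\varepsilon\sqrt n$ is small. Berry--Esseen bounds for suprema \cite{CCK} have recently reached, for maxima of finitely many sums, the order $n^{-1/2}$ up to logarithms under general covariance \cite{CCKK,LM}. These errors are additive, so they determine $1-B_n(S)$ only while $\phi_S(\varepsilon\sqrt n)=O(\log n)$.

Strong approximations \cite{KMT,Massart,Rio} go further. Subtracting the failure probability of a coupling, however, cannot give Theorem \ref{thm:main}. Suppose that $nP(A)=u\in[1,n/2]$. Then $n(d_n(A)-P(A))\ge-u$ always, while $\sqrt n\,G(A)\le-2u$ with probability at least $e^{-Cu}$. So every coupling errs by $u$ with at least this probability, and the method requires $\phi_S(\varepsilon\sqrt n)=O(n\varepsilon)$. For boxes it stops near $\varepsilon=n^{-2/3}$, whereas \eqref{eq:main} reaches $n^{-1}$ up to logarithms. For half-spaces in $\R^k$, the corresponding scales are $n^{-1/2-1/(4k+2)}$ and $n^{-1/2-1/(2k)}$.

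On the combinatorial side, Kuperberg, Lovett and Peled \cite{KLP} count exactly balanced structures by a local limit theorem, under symmetry and divisibility hypotheses. Small sequential biases are known to produce low discrepancy; see \cite{DFGR,ALS}. Those results concern the discrepancy achieved, not the optimal entropy cost. We are not aware of an earlier extension of Theorem \ref{thm:mog} to general VC classes in a nearly optimal range.

Several ingredients of the proof have precedents. Relative entropy as a control cost goes back to F\"ollmer and to Bou\'e and Dupuis; see \cite{Lehec}. Smoothing a value function to obtain a one-sided inequality such as \eqref{eq:sub} is Krylov's device \cite{Krylov}. The halving in Lemma \ref{lem:cover} is standard \cite{MatBook}. Building on Nazarov's bound for Gaussian surface area, De, Nadimpalli and Servedio \cite{DNS} bound the derivative of $\PP(Z\in rK)$ at $r=1$ by $O(\log p)$. That gives \eqref{eq:trace} with $e^\ell$ in place of $1+\ell$, which is not enough for rare events.

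\section{Examples}

Throughout this section $r=\varepsilon\sqrt n$, and constants may depend on the family.

\subsection{Intervals and boxes}

For half-lines in $\R$ and continuous $P$, one has $D_n(S)=1$ and $\phi_S(r)\sim\pi^2/(8r^2)$. We recover the classical small-deviation asymptotics, with a logarithmic loss in the range.

Now let $P$ be uniform on $[0,1]^k$, $k\ge2$, and let $S$ consist of the boxes anchored at the origin. Then $1-B_n(S)$ is the probability that a random point set has star discrepancy at most $\varepsilon$. Since $D_n(S)\le C(\log n)^{k-1/2}$ by \cite{Nikolov},
$$
\log(1-B_n(S))\sim-\phi_S(r)\qquad\text{if }r\le1\text{ and }\ \frac{n\varepsilon}{(\log n)^{k+4}}\to\infty .
$$
By Roth's theorem \cite{Roth}, the probability is zero for $n\varepsilon<c(\log n)^{(k-1)/2}$. The process $G$ differs from the Brownian sheet by a term of rank one, which does not affect the order of $\phi_S$. For $k=2$ and $r\le1/2$ in the range above, the results of \cite{Bass,Talagrand} therefore give
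$$
-\log(1-B_n(S))\asymp\frac1{n\varepsilon^2}\log^3\frac1{n\varepsilon^2}.
$$
For $k\ge3$, finding this probability is equivalent to the small ball problem for the Brownian sheet; see \cite{BLV}.

\subsection{Polynomial growth and half-spaces}

\begin{corollary}\label{cor:poly}
Suppose that $m_j(S)\le C_0j^\alpha$ for all $j\ge1$, where $\alpha>1$. There is $C=C(C_0,\alpha)$ such that, for every $P$ and $n\ge2$,
$$
B_n(S)\le1-\exp\big(-C(n\varepsilon^2)^{-\alpha}\big)
\quad\text{if}\quad
Cn^{-\frac12-\frac1{2\alpha}}(\log n)^{9/2}\le\varepsilon\le n^{-\frac12}.
$$
\end{corollary}

\begin{proof}
By \cite[Chapter 5]{MatBook}, $D_n(S)\le Cn^{1/2-1/(2\alpha)}$, and $S\cup\{\emptyset\}$ has an $r$-net of size $Cr^{-2\alpha}$ in the $L^2$ metric of $G$. Talagrand's entropy bound for small balls \cite[Chapter 7]{Ledoux} then gives $\phi_S(r)\le Cr^{-2\alpha}$ for $r\le1$. Apply Theorem \ref{thm:main}.
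\end{proof}

For half-spaces in $\R^k$, $k\ge2$, we may take $\alpha=k$. When $P$ is uniform on $[0,1]^k$, the corollary is sharp in two respects. First, $B_n(S)=1$ for $\varepsilon<cn^{-1/2-1/(2k)}$, by Alexander's theorem \cite{Alexander}. Second, $\phi_S(r)\ge cr^{-2k}$ for small $r$, by the following standard argument.

Fourier inversion in polar coordinates writes a smooth compactly supported function as $f(x)=\int_{S^{k-1}}f_\omega(\langle x,\omega\rangle)\,d\omega$, where
$$
\iint|f_\omega'(t)|^2\,dt\,d\omega=c\int|\xi|^{k+1}|\hat f(\xi)|^2\,d\xi .
$$
On the cube, $f$ is thus a constant plus a superposition of half-spaces with weights $f_\omega'(t)$, $|t|\le\sqrt k$. Extend $G$ linearly to functions. On the event $\sup_S|G|\le r$, Cauchy--Schwarz gives
$$
G(f)^2\le Cr^2\int|\xi|^{k+1}|\hat f(\xi)|^2\,d\xi .
$$
Apply this on the span of $m^k$ disjointly supported, centered, orthonormal bumps $f_i$ of width $1/m$. It gives $\sum_iG(f_i)^2\le Cr^2m^{k+1}$, which is at most $m^k/4$ for $m=\lfloor c/r^2\rfloor$. The $G(f_i)$ are independent standard normal variables, so this has probability at most $e^{-cm^k}$.

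Consequently, in the range of Corollary \ref{cor:poly} with $C$ large, and for $r\le c$,
$$
-\log(1-B_n(S))\asymp(n\varepsilon^2)^{-k}.
$$

\subsection{Counting balanced colorings}

Let $F$ be the incidence matrix of any $p$ nonempty subsets of an $n$-point set, $n\ge2$. Apply Corollary \ref{cor:box} with $x_k$ equal to the $k$th column times a random sign. Repeated columns cancel in pairs, so we may take $D=\herdisc F$. Let $0<t\le n$, let $\gamma$ be standard Gaussian in $\R^n$, and put
$$
\ell=-\log\PP(\|F\gamma\|\le t),\qquad\theta=C\big(\log(np)\big)^{3/2}\Big(\frac{\herdisc F}{t}\Big)^{1/3},
$$
with $C$ absolute. If $\theta\le1$, the number of two-colorings of discrepancy at most $t$ lies between
$$
2^ne^{-\ell-\theta(1+\ell)}\qquad\text{and}\qquad2^ne^{-\ell+\theta(1+\ell)}.
$$
No assumption on the VC dimension is needed here.

\section{Discussion and open problems}

Theorems \ref{thm:main} and \ref{thm:converse} identify the discrepancy, up to logarithms, as the scale at which the distribution-free normal approximation breaks down. The conclusion concerns logarithms of probabilities. It gives the probability itself, with relative error $o(1)$, only when $\theta(1+\phi_S(\varepsilon\sqrt n))\to0$.

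We have not removed the logarithmic gap. For half-spaces in $\R^k$, it is natural to expect that $n\varepsilon/n^{1/2-1/(2k)}\to\infty$ is the exact condition, in analogy with Theorem \ref{thm:mog}. The exponent $1/3$ in $\theta$ and the exponential dependence of $C_d$ on $d$ are unlikely to be optimal. Finally, symmetry of $K$ enters both halves of the proof through Anderson's inequality, so one-sided deviations remain open.

\begin{thebibliography}{99}
\small

\bibitem{Alexander} R. Alexander, Geometric methods in the study of irregularities of distribution, \emph{Combinatorica} 10 (1990).

\bibitem{ALS} R. Alweiss, Y. P. Liu and M. Sawhney, Discrepancy minimization via a self-balancing walk, \emph{Proc. STOC} (2021).

\bibitem{Bass} R. F. Bass, Probability estimates for multiparameter Brownian processes, \emph{Ann. Probab.} 16 (1988).

\bibitem{BLV} D. Bilyk, M. Lacey and A. Vagharshakyan, On the small ball inequality in all dimensions, \emph{J. Funct. Anal.} 254 (2008).

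\bibitem{BBL} S. Boucheron, O. Bousquet and G. Lugosi, Theory of classification: a survey of some recent advances, \emph{ESAIM Probab. Stat.} 9 (2005).

\bibitem{CCK} V. Chernozhukov, D. Chetverikov and K. Kato, Gaussian approximation of suprema of empirical processes, \emph{Ann. Statist.} 42 (2014).

\bibitem{CCKK} V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike, Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions, arXiv:2611.21474.

\bibitem{DNS} A. De, S. Nadimpalli and R. A. Servedio, Gaussian approximation of convex sets by intersections of halfspaces, arXiv:2311.08575.

\bibitem{Dudley} R. M. Dudley, Central limit theorems for empirical measures, \emph{Ann. Probab.} 6 (1978).

\bibitem{DFGR} R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich and A. Ramdas, The power of online thinning in reducing discrepancy, \emph{Probab. Theory Related Fields} 174 (2019).

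\bibitem{Freedman} D. A. Freedman, On tail probabilities for martingales, \emph{Ann. Probab.} 3 (1975).

\bibitem{Haussler} D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension, \emph{J. Combin. Theory Ser. A} 69 (1995).

\bibitem{IVW} A. Iosevich, A. Vagharshakyan and E. Wyman, A refinement of Vapnik--Chervonenkis' theorem, arXiv:2601.16411.

\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady, An approximation of partial sums of independent RV's, and the sample DF. I, \emph{Z. Wahrsch. Verw. Gebiete} 32 (1975).

\bibitem{Krylov} N. V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations, \emph{St. Petersburg Math. J.} 9 (1998).

\bibitem{KLP} G. Kuperberg, S. Lovett and R. Peled, Probabilistic existence of regular combinatorial structures, \emph{Geom. Funct. Anal.} 27 (2017).

\bibitem{Ledoux} M. Ledoux, Isoperimetry and Gaussian analysis, \emph{Lecture Notes in Math.} 1648, Springer, 1996.

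\bibitem{Lehec} J. Lehec, Representation formula for the entropy and functional inequalities, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49 (2013).

\bibitem{LM} M. E. Lopes and R. Masini, High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance, arXiv:2611.17923.

\bibitem{LSV} L. Lov\'asz, J. Spencer and K. Vesztergombi, Discrepancy of set-systems and matrices, \emph{European J. Combin.} 7 (1986).

\bibitem{Massart} P. Massart, Strong approximation for multivariate empirical and related processes, via KMT constructions, \emph{Ann. Probab.} 17 (1989).

\bibitem{MatBook} J. Matou\v sek, \emph{Geometric Discrepancy}, Springer, 1999.

\bibitem{MNT} J. Matou\v sek, A. Nikolov and K. Talwar, Factorization norms and hereditary discrepancy, \emph{Int. Math. Res. Not.} (2020).

\bibitem{Mog74} A. A. Mogul'skii, Small deviations in a space of trajectories, \emph{Theory Probab. Appl.} 19 (1974).

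\bibitem{Mog79} A. A. Mogul'skii, On the law of the iterated logarithm in Chung's form for functional spaces, \emph{Theory Probab. Appl.} 24 (1979).

\bibitem{Nikolov} A. Nikolov, Tighter bounds for the discrepancy of boxes and polytopes, \emph{Mathematika} 63 (2017).

\bibitem{Rio} E. Rio, Local invariance principles and their application to density estimation, \emph{Probab. Theory Related Fields} 98 (1994).

\bibitem{Roth} K. F. Roth, On irregularities of distribution, \emph{Mathematika} 1 (1954).

\bibitem{Royen} T. Royen, A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions, \emph{Far East J. Theor. Stat.} 48 (2014).

\bibitem{Talagrand} M. Talagrand, The small ball problem for the Brownian sheet, \emph{Ann. Probab.} 22 (1994).

\bibitem{VC} V. N. Vapnik and A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, \emph{Theory Probab. Appl.} 16 (1971).

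\end{thebibliography}

\end{document}
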